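\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Scalar Linear-Quadratic McKean-Vlasov Games with Controlled Common Noise: Riccati Equations and a Sharp Cordes Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
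We study open-loop Nash equilibria of convex $n$-player linear-quadratic McKean-Vlasov games whose coefficients are bounded and adapted to a common noise. The state is scalar, the players interact only through it, and they control its drift and its common volatility. We assume that volatility is rewarded in the drift at the same rate for all of them. For this class we prove a conjecture of Miller and Pham: the nonsymmetric backward stochastic Riccati system has a bounded solution on every finite horizon. Its closed-loop flow has a moment of order $1+1/n$, and no larger exponent is valid for all such games. If the costs of volatility are regular in time, or are merely measurable but satisfy an inequality of Cordes type, the game has exactly one Nash equilibrium for all square-integrable data. For $n\ge2$ the constant in this inequality is optimal. Beyond it there are games with no equilibrium, not even an approximate one, although their Riccati system is solvable. We also construct a two-player game of the class with a continuum of equilibria.
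\end{abstract}

\section{Introduction}\label{secintro}

\subsection{General introduction and motivation}

When several decision makers act on one system and care about the dispersion of the outcome as well as its mean, they play a stochastic differential game with McKean-Vlasov dynamics. Competing planners of large populations are a typical instance. Shocks that hit everybody are modelled by a common noise, which in general makes the coefficients random. In the linear-quadratic (LQ) case one hopes to compute the equilibria from Riccati equations. For one player this works: the backward stochastic Riccati equation of Bismut \cite{Bis} was solved in \cite{KT} for a scalar state and in \cite{Tang} in general. See \cite{Pham} for McKean-Vlasov control.

Miller and Pham \cite{MP} reduced the $n$-player open-loop game to a nonsymmetric Riccati system, which they assumed to be solvable. With common noise they left the existence of a bounded solution as a conjecture \cite[Section 3.2]{MP}. Some restriction is unavoidable, because even deterministic LQ games may have no equilibrium \cite{Eis}. With random coefficients, results on arbitrary horizons are known under monotonicity conditions \cite{Ham,PW,CDH}, and for a scalar state when nobody controls the volatility \cite{HL}. The method of \cite{MWZZ} covers controlled volatility, but with one backward component only.

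Once two players control the common volatility, the Riccati system is a fully coupled, non-Markovian system of quadratic backward stochastic differential equations (BSDEs). Such systems need not be solvable \cite{FdR}, and global results have required a Markovian structure \cite{XZ} or special generators \cite{Jac}. The closest work is that of Wang \cite{Wang}, on a family of two-dimensional generators with constant coefficients that comes from a game of drift control. It proves existence for all bounded terminal values and shows that uniqueness can fail. These results do not cover the Riccati system. They also leave aside a second question, namely whether the resulting feedback is square integrable.

In this paper we treat both questions for a scalar state. The players control its drift and its common volatility, and interact only through it. We assume the usual boundedness and convexity conditions {\bf (H1)}--{\bf (H2)}, and a common price of volatility {\bf (H3)}. Suppose that at most $m\ge1$ of the $n$ players act on the volatility. Then, on every finite horizon and without any smallness of the costs:
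\begin{enumerate}
\item The Riccati system has a bounded nonnegative solution. The closed-loop flow of any such solution has a moment of order $1+1/m$ (Theorem \ref{main}). This exponent is optimal (Theorem \ref{none}).
\item The game has a unique Nash equilibrium if the costs of volatility are regular, or if they satisfy the Cordes-type inequality \eqref{cordes} (Theorem \ref{main}). The other coefficients need only be measurable.
\item For $m\ge2$ the constant in \eqref{cordes} cannot be lowered. Beyond it, a game may have no approximate equilibrium (Theorem \ref{none}). So with common noise a bounded Riccati solution does not suffice for the verification argument of \cite{MP}.
\item Without the condition in item 2, a two-player game may have a continuum of Riccati solutions and of equilibria (Theorem \ref{many}).
\end{enumerate}
Examples show that existence can fail for a vector state, for a controlled idiosyncratic volatility, for costs that couple the controls, and without {\bf (H3)}.

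These statements run parallel to the theory of nondivergence elliptic equations with measurable coefficients in dimension $m+1$. Their counterparts there are the integrability of Green's functions \cite{Ale,FS}, the $W^{2,2}$ estimate under the Cordes condition \cite{Cor,Tal}, and Nadirashvili's nonuniqueness in dimension three \cite{Nad}. This analogy guided the proofs, although no result on PDEs is used. Our existence proof is a separation argument in the manner of arbitrage theory \cite{Kre}. Quadratic forms and continuation are classical tools for forward-backward equations \cite{Yong,PW}. The counterexamples are related to staircase laminates \cite{AFS} and to nonuniqueness for martingales on manifolds \cite{Ken}.

The remainder of Section \ref{secintro} sets up the game and the assumptions. Section \ref{secmethod} starts with a lemma on products of It\^o processes and derives the main theorem in six steps. Section \ref{secext} treats non-quadratic costs and several common noises. Section \ref{secex} contains the counterexamples.

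\subsection{Problem formulation}

Fix $T>0$, two independent real Brownian motions $W$ and $W^0$, and a $\sigma$-field $\mathcal G$ independent of both. Let $\F$ be the augmented filtration generated by $\mathcal G,W,W^0$, and $\F^0$ the one generated by the common noise $W^0$. We write
\[
\bar\xi=\E[\xi\,|\,\cF^0_T],\qquad \check\xi=\xi-\bar\xi,\qquad \E_t=\E[\,\cdot\,|\,\cF_t^0].
\]
If $\xi$ is $\cF_t$-measurable, then $\bar\xi=\E_t\xi$. Player $i\in\{1,\dots,n\}$ chooses an $\F$-progressive control $\alpha_i$ with values in $\R^{d_i}$ and $\E\int_0^T|\alpha_i|^2dt<\infty$. The real-valued state follows
\begin{equation}\label{state}
\begin{split}
dX={}&\Big(\beta+A\check X+\hat A\bar X+\sum_i(B_i\cdot\check\alpha_i+\hat B_i\cdot\bar\alpha_i)\Big)dt+\big(\gamma+\sigma\check X+\hat\sigma\bar X\big)dW\\
&+\Big(\gamma^0+C\check X+\hat C\bar X+\sum_i(D_i\cdot\check\alpha_i+\hat D_i\cdot\bar\alpha_i)\Big)dW^0 ,
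\end{split}
\end{equation}
and the cost of player $i$ is
\begin{equation}\label{cost}
\begin{split}
J^i(\alpha)=\E\Big[\int_0^T\!\big(&Q_i\check X^2+2\check X I_i\cdot\check\alpha_i+\check\alpha_i\cdot N_i\check\alpha_i
+\hat Q_i\bar X^2+2\bar X\hat I_i\cdot\bar\alpha_i+\bar\alpha_i\cdot\hat N_i\bar\alpha_i\\
&+2L_i^xX+2L_i\cdot\alpha_i\big)dt+G_i\check X_T^2+\hat G_i\bar X_T^2+2r_iX_T\Big].
\end{split}
\end{equation}
A discount factor can be absorbed in the coefficients. We call $\cD=(X_0,\beta,\gamma,\gamma^0,(L_i^x,L_i,r_i)_i)$ the \emph{data}. A profile $\alpha$ is a \emph{Nash equilibrium} if each $\alpha_i$ minimizes $J^i$ when the other control processes are kept fixed.

The Riccati system has unknowns $(P,\Gamma)$ and $(\hat P,\hat\Gamma)$ with values in $\R^n\times\R^n$. Its first half is
\begin{equation}\label{ric}
\begin{cases}
-dP^i=\big[Q_i+I_i\cdot\Theta_i+\sigma^2P^i+(A+\mu+C\theta)P^i+(C+\theta)\Gamma^i\big]dt-\Gamma^idW^0,\quad P^i_T=G_i,\\
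N_i\Theta_i+I_i+P^iB_i+(\Gamma^i+\theta P^i)D_i=0,\\
\mu=A+\sum_iB_i\cdot\Theta_i,\qquad\theta=C+\sum_iD_i\cdot\Theta_i .
\end{cases}
\end{equation}
The second half is obtained by putting a hat on every coefficient and unknown, except that $\sigma^2P^i$ becomes $\hat\sigma^2P^i$. By a \emph{bounded solution} we mean an $\F^0$-adapted solution in which $P,\hat P$ are continuous, bounded and componentwise nonnegative, and $\int_0^T(|\Gamma|^2+|\hat\Gamma|^2)dt<\infty$ a.s. The last two lines of \eqref{ric} then determine $(\Theta,\mu,\theta)$, because $1+\sum_iP^iD_i\cdot N_i^{-1}D_i\ge1$. The \emph{closed-loop flows} are defined by
\[
d\Phi=\Phi(\mu\,dt+\theta\,dW^0),\qquad d\hat\Phi=\hat\Phi(\hat\mu\,dt+\hat\theta\,dW^0),\qquad\Phi_0=\hat\Phi_0=1.
\]
The unknowns of \cite{MP} are $\pi^i=P^i-K^i$ and $\hat\pi^i=\hat P^i-\Lambda^i$, where $K^i,\Lambda^i$ are the bounded solutions of the one-player Riccati equations of player $i$. A bounded solution therefore provides the conjectured pair $(\pi,\hat\pi)$.

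\subsection{Notations and assumptions}

Vectors of $\R^{n+1}$ are indexed by $j=0,\dots,n$, with basis $(e_j)$ and $\one=\sum_je_j$. The index $i$ runs over $1,\dots,n$. All $L^2$ norms are written $\|\cdot\|$. The letters $c$ and $\varepsilon$ denote positive constants that may change from line to line. A process is \emph{regular} if it is a bounded $\F^0$-It\^o process with bounded drift and diffusion coefficients. Set
\[
\langle u,v\rangle_i=u\cdot N_i^{-1}v,\qquad a_i=\langle D_i,D_i\rangle_i,\qquad a=(1,a_1,\dots,a_n),\qquad g=(1,G_1,\dots,G_n).
\]
Thus $1/a_i$ is the least control cost at which player $i$ can produce one unit of volatility. We fix $m\in\{1,\dots,n\}$ such that $D_i=\hat D_i=0$ for $i>m$. One may always take $m=n$.

Each assumption below is made on the plain coefficients and, separately, on those with a hat.

\medskip
\noindent{\bf (H1)} The coefficients $A,B_i,C,D_i,\sigma,Q_i,I_i,N_i$ are bounded and $\F^0$-progressive, and $G_i$ is bounded and $\cF_T^0$-measurable. The data are square integrable. Among them $X_0$ is $\cF_0$-measurable, $r_i$ is $\cF_T$-measurable, and the others are $\F$-progressive.

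\smallskip
\noindent{\bf (H2)} $N_i$ is symmetric and uniformly positive definite, $Q_i\ge\langle I_i,I_i\rangle_i$, and $G_i\ge0$.

\smallskip
\noindent{\bf (H3)} There is a bounded $\F^0$-progressive process $\kappa$ such that $\langle B_i,D_i\rangle_i=\kappa a_i$ for all $i$.

\medskip
Assumption {\bf (H3)} holds, for example, if every player has one instrument for the drift and one for the exposure to a common asset $\kappa\,dt+dW^0$, with separate costs. The next assumption is needed for the equilibrium, but not for the existence of a Riccati solution.

\medskip
\noindent{\bf (H4)} One of the following holds.
\begin{enumerate}
\item[a)] Each $a_i$ is a uniform limit of regular processes.
\item[b)] There are $\varepsilon_0>0$ and regular processes $w_1,\dots,w_m$, bounded below by a positive constant, such that
\begin{equation}\label{cordes}
\Big(1+\sum_{i\le m}\frac{a_i}{w_i}\Big)^2\ \ge\ (m+\varepsilon_0)\Big(1+\sum_{i\le m}\frac{a_i^2}{w_i^2}\Big).
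\end{equation}
\end{enumerate}

Case a) includes uncontrolled volatility, and $D_i,N_i$ that are uniformly continuous functions of $(t,W^0_t)$. Inequality \eqref{cordes} is the Cordes condition for the diagonal matrix of size $m+1$ with entries $1,a_1/w_1,\dots,a_m/w_m$. For $m=2$ it says that the square roots of these entries are the sides of a uniformly nondegenerate triangle.

\section{A product principle to solve the Riccati system and the game}\label{secmethod}

\subsection{A lemma on products}

Both the existence of a Riccati solution and its integrability come from the following computation.

\begin{lemma}[Product principle]\label{prod}
Let $x^0,\dots,x^l$ be It\^o processes that are positive on a stochastic interval and satisfy $dx^j=x^j(b_jdt+\nu_jdW^0)$ there. Let $\rho>0$ and $\Pi=(x^0\cdots x^l)^\rho$.
\begin{enumerate}
\item[(i)] Suppose that $\rho=2$, that $b_j\ge-c_0(1+|\nu|)$, and that $|\nu-\nu'|\le c_0$ for a vector process $\nu'$ with $\nu'_j\nu'_k\ge0$ for all $j,k$. Then the drift of $\Pi$ is at least $-c\Pi$.
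\item[(ii)] Suppose that $b_j\le c_0(1+|\nu|)$, and that $|\omega\cdot\nu|\le c_0$ for a process $\omega$ of probability vectors satisfying
\[
\rho\,(l+1-|\omega|^{-2})\le1-\varepsilon_1,\qquad\varepsilon_1>0 .
\]
Then the drift of $\Pi$ is at most $c\Pi$. If $\rho<1/l$, the last condition holds for every $\omega$.
\end{enumerate}
The constant $c$ depends only on $l,\rho,c_0,\varepsilon_1$.
\end{lemma}

\begin{proof}
By It\^o's formula, the drift of $\Pi$ divided by $\Pi$ equals
\[
\rho\sum_jb_j+\frac\rho2\Big(\rho\,(\one\cdot\nu)^2-|\nu|^2\Big).
\]
In case (i) we have $(\one\cdot\nu')^2\ge|\nu'|^2$, so the bracket is at least $|\nu|^2-c(1+|\nu|)$. In case (ii) write $\one=\omega/|\omega|^2+u$. Then $u\perp\omega$, $|u|^2=l+1-|\omega|^{-2}$, and $1\le|\omega|^{-2}\le l+1$. Hence $|\one\cdot\nu|\le c+|u||\nu|$, and the bracket is at most $-\varepsilon_1|\nu|^2+c(1+|\nu|)$. In both cases the quadratic term absorbs the linear ones.
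\end{proof}

\subsection{The method and the solution}

We assume {\bf (H1)}--{\bf (H3)} throughout, and {\bf (H4)} from Step 4 on.
\begin{itemize}
\item[] {\bf Step 1.} We treat the state as one more backward variable. The Riccati system becomes a linear BSDE with one linear constraint.
\item[] {\bf Step 2.} We find a nonnegative solution by the Hahn-Banach theorem.
\item[] {\bf Step 3.} We show that it never vanishes and that the ratios of its components are bounded.
\item[] {\bf Step 4.} We construct a quadratic form that is positive on this solution and negative on the volatilities allowed by the constraint.
\item[] {\bf Step 5.} We deduce an estimate valid for all equilibria.
\item[] {\bf Step 6.} We obtain the equilibrium by continuation.
\end{itemize}

\subsubsection{Step 1: linearize the Riccati system}

Given $\alpha$, let $(Y^i,Z^i,U^i)$ be the square-integrable solution of the Lipschitz mean-field BSDE
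\begin{equation}\label{adj}
\begin{split}
-dY^i={}&\big(A\check Y^i+C\check Z^i+\sigma\check U^i+Q_i\check X+I_i\cdot\check\alpha_i
+\hat A\bar Y^i+\hat C\bar Z^i+\hat\sigma\bar U^i+\hat Q_i\bar X+\hat I_i\cdot\bar\alpha_i+L_i^x\big)dt\\
&-Z^idW^0-U^idW,\qquad Y^i_T=G_i\check X_T+\hat G_i\bar X_T+r_i .
\end{split}
\end{equation}
Consider the conditions
\begin{equation}\label{foc}
N_i\check\alpha_i+I_i\check X+B_i\check Y^i+D_i\check Z^i+\check L_i=0,\qquad
\hat N_i\bar\alpha_i+\hat I_i\bar X+\hat B_i\bar Y^i+\hat D_i\bar Z^i+\bar L_i=0 .
\end{equation}
It\^o's formula, applied to the product of $Y^i$ with a variation of $X$, shows that the two left-hand sides add up to $\frac12\nabla_{\alpha_i}J^i$. By {\bf (H2)}, $J^i$ is convex in $\alpha_i$. So $\alpha$ is a Nash equilibrium if and only if \eqref{foc} holds for all $i$.

Define $k_0=\sum_i\langle D_i,I_i\rangle_i-C$, $k_i=\kappa$, and
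\[
\cL(y,z)=\sum_{j=0}^na_j(z^j+k_jy^j),\qquad y,z\in\R^{n+1}.
\]
Let $\bA,\bC$ be the matrices of size $n+1$ whose only possibly nonzero entries are
\begin{align*}
\bA_{00}&=\textstyle\sum_i\langle B_i,I_i\rangle_i-A-\kappa k_0,&\bA_{0i}&=\langle B_i-\kappa D_i,B_i-\kappa D_i\rangle_i,&\bC_{00}&=-\kappa,\\
\bA_{i0}&=Q_i-\langle I_i,I_i\rangle_i,&\bA_{ii}&=A-\langle B_i,I_i\rangle_i+\sigma^2,&\bC_{ii}&=C-\langle D_i,I_i\rangle_i .
\end{align*}
By {\bf (H3)}, $\bA_{0i}=\langle B_i,B_i\rangle_i-\kappa^2a_i$. If $\alpha_i=-N_i^{-1}(I_iy^0+B_iy^i+D_iz^i)$, substitution gives
\begin{equation}\label{alg}
\begin{cases}
z^0-Cy^0-\sum_iD_i\cdot\alpha_i=\cL(y,z),\\
Ay^0+\sum_iB_i\cdot\alpha_i=-(\bA y+\bC z)^0-\kappa\cL(y,z),\\
(A+\sigma^2)y^i+Cz^i+Q_iy^0+I_i\cdot\alpha_i=(\bA y+\bC z)^i .
\end{cases}
\end{equation}
This leads to the constrained linear BSDE
\begin{equation}\label{lin}
dy=-(\bA y+\bC z)dt+z\,dW^0,\qquad\cL(y,z)=0,\qquad y_T=y^0_T\,g .
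\end{equation}
We call an $\F^0$-It\^o process $y$ solving \eqref{lin} a \emph{positive solution} if $y_0^0=1$, $y^0>0$, and the ratios $y^i/y^0$ are nonnegative and bounded. No integrability is required.

By \eqref{alg} and It\^o's formula, bounded solutions of \eqref{ric} correspond one-to-one to positive solutions, through
\[
y=\Phi\,\bP,\qquad z=\Phi\,\big(\theta\bP+(0,\Gamma)\big),\qquad\text{where }\bP=(1,P^1,\dots,P^n).
\]
Once $P$ is chosen, the same holds for the second half of the Riccati system. One uses the coefficients with a hat, omits $\sigma^2$ from $\bA_{ii}$, and adds $\hat\sigma^2P^i\ge0$ to $\bA_{i0}$.

In studying \eqref{lin} we use only the following facts. The coefficients are bounded, $\bA$ is nonnegative off the diagonal, and $\bC$ is diagonal. The vectors $a,g$ are nonnegative, $a_0=g_0=1$, and $a_i=0$ for $i>m$. Every statement about \eqref{lin} thus applies to both halves.

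\subsubsection{Step 2: find a nonnegative solution}

Let $q>1$ and $\xi\in L^q(\cF^0_T)$. By \cite{BDHPS}, the linear BSDE in \eqref{lin}, without the constraint and with $y_T=\xi g$, has a unique solution $(y^\xi,z^\xi)$ such that $\sup_t|y^\xi_t|$ and $(\int_0^T|z^\xi|^2dt)^{1/2}$ belong to $L^q$. For $\chi\in\R^{n+1}$ and a bounded $\F^0$-progressive real process $v$, let $M=M^{\chi,v}$ solve
\begin{equation}\label{dual}
dM=\big(\bA^\intercal M+v\,(a_jk_j)_j\big)dt+(\bC M+v\,a)dW^0,\qquad M_0=\chi .
\end{equation}
The variable $\sup_t|M_t|$ has all moments, and It\^o's formula gives
\begin{equation}\label{duality}
\E[\xi\,g\cdot M_T^{\chi,v}]=\chi\cdot y_0^\xi+\E\int_0^Tv\,\cL(y^\xi,z^\xi)\,dt .
\end{equation}

\begin{prop}\label{sep}
Suppose that the $G_i$ are bounded below by a positive constant. Then there are $q>1$ and a nonzero $\xi\ge0$ in $L^q(\cF_T^0)$ such that $\cL(y^\xi,z^\xi)=0$.
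\end{prop}

\begin{proof}
Let $M=M^{\one,v}$, and let $\tau$ be the first time at which a component of $M$ vanishes, with $\inf\emptyset=\infty$. Before $\tau$, the processes $x^j=M^j$ satisfy
\[
\nu_j=\bC_{jj}+\nu'_j,\qquad b_j\ge\bA_{jj}+k_j\nu_j',\qquad\nu_j'=a_jv/M^j .
\]
No two of the $\nu'_j$ have opposite signs. By Lemma \ref{prod}(i), the process $e^{ct}\prod_j(M_t^j)^2$ stopped at $\tau$ is a submartingale, with $c$ independent of $v$. Hence
\[
\E\Big[1_{\{\tau>T\}}\prod_j(M^j_T)^2\Big]\ge e^{-cT}.
\]
On $\{\tau>T\}$ we have $0<M^j_T\le c\,g\cdot M_T$. The positive part of $g\cdot M_T$ therefore has norm at least $\varepsilon$ in $L^{2n+2}$, uniformly in $v$. So the convex set
\[
\big\{g\cdot M_T^{\one,v}+\phi:\ v\text{ bounded},\ \phi\in L^{2n+2}(\cF_T^0),\ \phi\ge0\big\}
\]
lies at a positive distance from $0$. By the Hahn-Banach theorem there is $\xi\in L^q$, $q=\frac{2n+2}{2n+1}$, with $\E[\xi\zeta]\ge1$ for every $\zeta$ in this set. In particular $\xi\ne0$. Scaling $\phi$ shows that $\xi\ge0$. The last term of \eqref{duality} is linear in $v$ and bounded below, so it vanishes for all $v$.
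\end{proof}

\subsubsection{Step 3: bound the ratios}

\begin{prop}\label{exist}
Equation \eqref{lin} has a positive solution whose ratios are bounded in terms of $n$, $T$ and the bounds on its coefficients only.
\end{prop}

\begin{proof}
We first show that any $\xi$ as in the conclusion of Proposition \ref{sep} yields such a solution. This part does not use a lower bound on the $G_i$. Write $(y,z)=(y^\xi,z^\xi)$.

\emph{Nonnegativity.} Let $d\mathcal E^j=\mathcal E^j(\bA_{jj}dt+\bC_{jj}dW^0)$, $\mathcal E_0^j=1$. If $M$ solves \eqref{dual} with $v=0$, the ratios $M^j/\mathcal E^j$ solve a linear ordinary differential equation with nonnegative coefficients. So $M$ is nonnegative if it starts from $e_j$ at time $t$. For this $M$ we have $y_t^j=\E_t[\xi\,g\cdot M_T]$. By H\"older's inequality,
\begin{equation}\label{holder}
y\ge0,\qquad|y_t|\le c_s\,(\E_t\xi^s)^{1/s}\quad\text{for every }s>1 .
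\end{equation}
It follows that $\mathcal E^0y^0$ is a nonnegative supermartingale, with terminal value $\mathcal E_T^0\xi$. Thus $y_0^0>0$, and we normalize $\xi$ so that $y_0^0=1$. Moreover $\xi=0$ on $\{\tau\le T\}$, where $\tau$ is the first zero of $y^0$.

\emph{The ratios.} Fix a constant $\epsilon\in(0,1]$ with $\epsilon\sum_ia_i\le\frac12$. Put $x^0=y^0$, and $x^i=y^i+\epsilon y^0$ for $i\le m$. These processes are positive before $\tau$. The drift of $y^j$ is at most $c(y^j+|z^j|)$, and $\epsilon x^0\le x^i$. Hence $b_j\le c(1+|\nu|)$. The vector
\[
\omega=\frac1{a\cdot y}\Big(\big(1-\epsilon\textstyle\sum_ia_i\big)x^0,\ a_1x^1,\dots,a_mx^m\Big)
\]
is a probability vector. The constraint gives $|\omega\cdot\nu|=|a\cdot z|/(a\cdot y)\le\max_j|k_j|$.

Choose $\rho\in(\frac1{m+1},\frac1m)$ and set $p=(m+1)\rho>1$. By Lemma \ref{prod}(ii), the process $e^{-ct}\Pi_t$, stopped when $y^0$ reaches a small positive level, is a nonnegative supermartingale. Let this level tend to $0$. Since $\Pi_T\ge\epsilon^{m\rho}\xi^p$, and $\xi=0$ on $\{\tau\le T\}$, we obtain with \eqref{holder}
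\[
|y_t|^p\le c\,\E_t\xi^p\le c\,\Pi_t\le c\,(y^0_t)^\rho|y_t|^{m\rho}\qquad\text{on }\{t<\tau\}.
\]
Because $p-m\rho=\rho$, this gives
\begin{equation}\label{apriori}
|y_t|\le c\,y_t^0,\qquad\E_t\xi^p\le c\,(y_t^0)^p\qquad\text{on }\{t<\tau\}.
\end{equation}

\emph{No zero.} Let $1<s<p$. By \eqref{holder}, H\"older's inequality and \eqref{apriori},
\[
y_t^0\le c\,(\E_t\xi^s)^{1/s}\le c\,y_t^0\;\PP(\xi>0\,|\,\cF_t^0)^{1/s-1/p}\qquad\text{on }\{t<\tau\}.
\]
The martingale $\PP(\xi>0\,|\,\cF^0_t)$ is therefore at least $\varepsilon$ before $\tau$, and it is zero from $\tau$ on. It is continuous and $\tau>0$, so $\tau>T$ a.s. Thus $y$ is a positive solution.

\emph{General terminal weights.} Apply Proposition \ref{sep} and the above to $G_i+\delta$, with $0<\delta\le1$. By \eqref{apriori} the normalized variables $\xi^\delta$ are bounded in $L^p$. Let $\xi\ge0$ be a weak limit point as $\delta\to0$. By \eqref{duality}, the constraint and the normalization together are equivalent to
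\[
\E[\xi\,g\cdot M_T^{e_0,v}]=1\quad\text{for all bounded }v .
\]
This relation passes to the limit, so the first part of the proof applies to $\xi$.
\end{proof}

\begin{prop}\label{moments}
For every bounded solution of \eqref{ric} there are $p>1+1/m$ and $c$ such that, for all $\F^0$-stopping times $\tau\le\tau'\le T$,
\begin{equation}\label{rh}
\E_\tau\big[(\Phi_{\tau'}/\Phi_\tau)^p\big]\le c,\qquad\E_\tau\int_\tau^T|\Gamma|^2dt\le c .
\end{equation}
\end{prop}

\begin{proof}
Let $y=\Phi\bP$. This time put $x^0=y^0-\epsilon\sum_{i\le m}y^i$, and $x^i=y^i+\epsilon y^0$ for $i\le m$. This change of variables is invertible. For small $\epsilon>0$ each $x^j/\Phi$ lies between two positive constants, so $|b_j|\le c(1+|\nu|)$. As linear forms, $a\cdot y=\sum_{j\le m}a_j'x^j$, where
\[
a_0'=\frac{1-\epsilon\sum_ia_i}{1+m\epsilon^2},\qquad a_i'=a_i+\epsilon a'_0 .
\]
For $\omega_j=a_j'x^j/(a\cdot y)$ we again have $|\omega\cdot\nu|\le\max_j|k_j|$. Now all the $\omega_j$ are bounded below by a positive constant, so $|\omega|^2\le\max_j\omega_j\le1-\varepsilon$. Lemma \ref{prod}(ii) thus applies with some $\rho>1/m$. The supermartingale $e^{-ct}\Pi$ is comparable to $\Phi^{(m+1)\rho}$, which proves the first bound.

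The second follows from a standard argument, see \cite{XZ,Wang}. We have $|\theta|\le c(1+|\Gamma|)$, and the drift of $P$ is $-\theta\Gamma+O(1+|\Gamma|)$. The drift of $e^{\lambda|P|^2}$ is therefore
\[
\lambda e^{\lambda|P|^2}\Big(|\Gamma|^2-2\theta\,P\cdot\Gamma+2\lambda(P\cdot\Gamma)^2+O(1+|\Gamma|)\Big).
\]
The two middle terms add up to at least $-\theta^2/(2\lambda)$. For large $\lambda$ the bracket exceeds $\frac12|\Gamma|^2-c$, and we conclude by localization.
\end{proof}

\subsubsection{Step 4: construct a quadratic form}

From now on {\bf (H4)} holds. Fix a positive solution $y=\Phi\bP$, with volatility $z$.

\begin{lemma}\label{form}
There are regular processes $w_0,\dots,w_n$ and $\lambda_0,\dots,\lambda_n\ge\varepsilon$ such that the form
$H_t(x)=(w_t\cdot x)^2-\sum_j\lambda_{j,t}(x^j)^2$ satisfies, for all $x\in\R^{n+1}$,
\begin{align}
H_t(x)&\ge\varepsilon|x|^2-c\,|x-x^0\bP_t|^2&&\text{for every }t,\label{Hpos}\\
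H_t(x)&\le-\varepsilon|x|^2+c\,(a_t\cdot x)^2&&\text{for almost every }t.\label{Hneg}
\end{align}
\end{lemma}

\begin{proof}
By Young's inequality it suffices to prove that $H(\bP)\ge\varepsilon$, and that $H(x)\le-\varepsilon|x|^2$ whenever $a\cdot x=0$. The first inequality extends from almost every $t$ to every $t$ by continuity.

In case a), take a regular $w$ with $|w-a|\le\epsilon$, and $\lambda_j=2\epsilon^2$. If $a\cdot x=0$, then $H(x)\le-\epsilon^2|x|^2$. Since $w\cdot\bP\ge1-\epsilon|\bP|$, we have $H(\bP)\ge\frac12$ for small $\epsilon$.

In case b), put $w_0=1$ and $w_j=0$ for $j>m$. The Cauchy-Schwarz inequality shows that $\varepsilon_0\le1$. Let
\[
H(x)=(w\cdot x)^2-\Big(1-\frac{\varepsilon_0}2\Big)\sum_{j\le m}(w_jx^j)^2-\epsilon\sum_{j>m}(x^j)^2 .
\]
As $\bP\ge0$, we have $H(\bP)\ge\frac{\varepsilon_0}2-\epsilon|P|^2\ge\frac{\varepsilon_0}4$ for small $\epsilon$. If $a\cdot x=0$, then $\zeta=(w_jx^j)_{j\le m}$ is orthogonal to $\varpi=(a_j/w_j)_{j\le m}$. Projecting $\one\in\R^{m+1}$ on $\varpi^\perp$ and using \eqref{cordes}, we get
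\[
(w\cdot x)^2=(\one\cdot\zeta)^2\le\Big(m+1-\frac{(\one\cdot\varpi)^2}{|\varpi|^2}\Big)|\zeta|^2\le(1-\varepsilon_0)|\zeta|^2 .
\]
Hence $H(x)\le-\varepsilon|x|^2$.
\end{proof}

Consider now, in the filtration $\F$, a solution of the inhomogeneous system
\begin{equation}\label{inh}
dY=-(\bA Y+\bC Z+f)dt+Z\,dW^0+U\,dW,\qquad\cL(Y,Z)=h .
\end{equation}
The coefficients of $H$ are regular, and $|a\cdot Z|\le|h|+c|Y|$. So It\^o's formula, \eqref{Hneg} and Young's inequality give
\begin{equation}\label{energy}
\text{drift of }H_t(Y_t)\ \le\ -\varepsilon|Z|^2+H(U)+c\big(|Y|^2+|Y||f|+h^2\big).
\end{equation}
Apply this to $y$ itself, for which $H(y)\ge\varepsilon|y|^2$. Then $e^{-ct}H_t(y_t)+\varepsilon\int_0^te^{-cs}|z|^2ds$ is a nonnegative local supermartingale, hence a supermartingale. Consequently
\begin{equation}\label{square}
\E_t\int_t^T(|y|^2+|z|^2)\,ds\le c\,\Phi_t^2 .
\end{equation}

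\subsubsection{Step 5: estimate the equilibria}

\begin{lemma}\label{local}
There are $\Delta,c>0$ with the following property. Let $(Y,Z,U)$ be a square-integrable solution of \eqref{inh} on an interval $[t,s]$ of length at most $\Delta$, with $f,h$ square integrable. Then $\eta=Y-Y^0\bP$ and $V=U-U^0\bP$ satisfy
\[
\sup_{r\in[t,s]}\E|\eta_r|^2+\E\int_t^s|V|^2dr\le c\,\E\Big[|\eta_s|^2+(s-t)\int_t^s|f|^2dr+\int_t^sh^2dr\Big].
\]
\end{lemma}

\begin{proof}
Subtracting a multiple of $y$ from $Y$ does not change $\eta$. We choose the multiple so that $H$ becomes negative on the initial value and on the coefficient of $dW$. By \eqref{Hpos}, $|w\cdot\bP|\ge\varepsilon$. Set
\[
u=\frac{w\cdot U}{w\cdot\bP},\qquad x=\frac{w_t\cdot Y_t}{w_t\cdot\bP_t},\qquad\zeta_r=\frac x{\Phi_t}+\int_t^r\frac u\Phi\,dW .
\]
Conditionally on $\cF^0_T$, $W$ is still a Brownian motion, so
\[
\overline{\zeta_r^2}=\overline{x^2}/\Phi_t^2+\int_t^r\overline{u_{r'}^2}/\Phi_{r'}^2\,dr' .
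\]
Here $\overline{x^2}$ is $\cF^0_t$-measurable and $\overline{u^2}$ is $\F^0$-adapted. Fubini's theorem and \eqref{square} show that $\zeta y$ and $\zeta z$ are square integrable.

Since $\zeta$ and $y$ have zero covariation, the triple
\[
(\tilde Y,\tilde Z,\tilde U)=(Y-\zeta y,\ Z-\zeta z,\ U-u\bP)
\]
is a square-integrable solution of \eqref{inh} with the same $f,h,\eta,V$. It satisfies $w_t\cdot\tilde Y_t=0$ and $w\cdot\tilde U=0$. Thus $H_t(\tilde Y_t)\le0$ and $H(\tilde U)\le0$.

Put $S=\sup_r\E|\tilde Y_r|^2$ and $F=(s-t)\E\int_t^s|f|^2dr$. Integrating \eqref{energy} and using \eqref{Hpos} at time $s$, we find
\[
\E|\tilde Y_s|^2\le c\Big(\E|\eta_s|^2+(s-t)S+\sqrt{SF}+\E\int_t^sh^2dr\Big).
\]
The usual $L^2$ estimate for the linear BSDE in \eqref{inh} reads
\[
S+\E\int_t^s|\tilde U|^2dr\le c\,(\E|\tilde Y_s|^2+F).
\]
Combine the two inequalities. For small $\Delta$ the terms containing $S$ can be absorbed on the left. It remains to note that $|\eta|\le c|\tilde Y|$ and $|V|\le c|\tilde U|$.
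\end{proof}

Take $P$, and then $\hat P$, from Proposition \ref{exist}. Set $\hat\bP=(1,\hat P)$.

\begin{prop}\label{estimate}
Every Nash equilibrium satisfies $\|\alpha\|\le c\|\cD\|$. If all data other than $X_0$ vanish, then $\alpha_i=\Theta_i\check X+\hat\Theta_i\bar X$.
\end{prop}

\begin{proof}
Put $Y^0=X$, and let $Z^0,U^0$ be the coefficients of $dW^0,dW$ in \eqref{state}. Together with \eqref{adj} this defines processes $Y,Z,U$ in $\R^{n+1}$. Set
\[
\eta=\check Y-\check X\bP,\qquad V=U-U^0\bP,\qquad\hat\eta=\bar Y-\bar X\hat\bP .
\]
Since $U^0=\gamma+\sigma\check X+\hat\sigma\bar X$, we have
\[
\sigma\check U^i=\sigma^2\check Y^i+\sigma(\check V^i+P^i\check\gamma-\sigma\eta^i),\qquad
\hat\sigma\bar U^i=\hat\sigma^2P^i\bar X+\hat\sigma(\bar V^i+P^i\bar\gamma).
\]
Let $\cD'$ denote the data without $X_0$, and $\mathfrak d$ a process with $\|\mathfrak d\|\le c\|\cD'\|$. Conditioning on $\cF^0_T$ removes the $dW$-integrals and commutes with the other integrals. From \eqref{foc} and \eqref{alg} we obtain:
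\begin{itemize}
\item $(\check Y,\check Z,U)$ solves \eqref{inh}, with $|f|\le c(|\eta|+|\check V|)+\mathfrak d$ and $|h|\le\mathfrak d$;
\item $(\bar Y,\bar Z,0)$ solves the version of \eqref{inh} with hats, with $|f|\le c|\bar V|+\mathfrak d$ and $|h|\le\mathfrak d$.
\end{itemize}
Apply Lemma \ref{local} to the first system. Thanks to the factor $s-t$, the contributions of $\eta$ and $\check V$ to $f$ are absorbed on short intervals. Backward induction from $\eta_T=(0,\check r_1,\dots,\check r_n)$ bounds $\eta$ and $V$ on $[0,T]$. The same induction for the second system then bounds $\hat\eta$. Altogether,
\begin{equation}\label{back}
\sup_t\E\big(|\eta_t|^2+|\hat\eta_t|^2\big)+\|V\|^2\le c\|\cD'\|^2 .
\end{equation}
In particular $\|Y_0\|\le c\|\cD\|$.

Next integrate \eqref{energy} over $[0,t]$ for both systems and add the results. By \eqref{Hpos} and \eqref{back},
\[
\E|Y_t|^2+\E\int_0^t|Z|^2ds\le c\|\cD\|^2+c\,\E\int_0^t(|Y|^2+|U|^2)ds .
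\]
As $|U|\le|V|+c(|\gamma|+|\check X|+|\bar X|)$, Gronwall's lemma bounds $\|Y\|+\|Z\|$ by $c\|\cD\|$. Then \eqref{foc} bounds $\|\alpha\|$.

If $\cD'=0$, then \eqref{back} gives $\check Y^i=P^i\check X$, hence $\check Z^i=\Gamma^i\check X+P^i\check Z^0$. By \eqref{foc} and \eqref{state}, $(\check\alpha,\check Z^0)$ solves the linear equations that define $(\Theta,\theta)$ in \eqref{ric}, with constant terms multiplied by $\check X$. So $\check\alpha_i=\Theta_i\check X$. Likewise $\bar\alpha_i=\hat\Theta_i\bar X$.
\end{proof}

\begin{remark}\label{const}
{\rm The constant in Proposition \ref{estimate} depends only on $n,T$, on the bounds in {\bf (H1)}--{\bf (H3)}, and on the regular approximations of $a$ in case a) or on $(w,\varepsilon_0)$ in case b), and likewise with hats.}
\end{remark}

\subsubsection{Step 6: switch on the state costs}

Let $\mathcal M_\lambda\alpha=(\frac12\nabla_{\alpha_i}J^i)_i$ for the game with zero data in which $Q_i,I_i,G_i$ and their versions with a hat are multiplied by $\lambda\in[0,1]$. These games satisfy {\bf (H1)}--{\bf (H4)} uniformly in $\lambda$. We have $\mathcal M_\lambda=\mathcal M_0+\lambda\mathcal T$ with $\mathcal T$ bounded, and $\mathcal M_0\alpha=(N_i\check\alpha_i+\hat N_i\bar\alpha_i)_i$ is invertible.

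Any $\alpha$ is an equilibrium of the game with parameter $\lambda$ whose only nonzero data are $(L_i)_i=-\mathcal M_\lambda\alpha$. Proposition \ref{estimate} therefore gives $\|\alpha\|\le c\|\mathcal M_\lambda\alpha\|$, with $c$ independent of $\lambda$. If $\mathcal M_\lambda$ is bijective, the equation $\mathcal M_{\lambda'}\alpha=\phi$ can be written as
\[
\alpha=\mathcal M_\lambda^{-1}\big(\phi-(\lambda'-\lambda)\mathcal T\alpha\big).
\]
The right-hand side is a contraction when $c\|\mathcal T\||\lambda'-\lambda|<1$. After finitely many steps we find that $\mathcal M_1$ is bijective.

We can now state the main result.

\begin{theorem}\label{main}
Consider the game \eqref{state}--\eqref{cost} under {\bf (H1)}--{\bf (H3)}, with any $n\ge1$ and $T>0$.
\begin{enumerate}
\item[(1)] The Riccati system has a bounded solution $(P,\hat P)$. For every bounded solution there is $p>1+1/m$ such that $(\Phi,\Gamma)$ and $(\hat\Phi,\hat\Gamma)$ satisfy \eqref{rh}.
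\item[(2)] If {\bf (H4)} also holds, the bounded solution is unique, and for all data the game has exactly one Nash equilibrium. It satisfies $\|\alpha\|\le c\|\cD\|$ and
\[
\alpha_i=\Theta_i(X-\bar X)+\hat\Theta_i\bar X+R_i ,
\]
where $R_i$ does not depend on $X_0$ and is linear in the other data.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Step 1 and Propositions \ref{exist} and \ref{moments}, applied to one half of the system and then to the other.

For part (2), let $y'$ be another positive solution of \eqref{lin}. It is square integrable, by Step 4 applied to $y'$. Lemma \ref{local} with $f=h=0$, used backward from $T$, gives $y'=(y')^0\bP$. So $P$ is unique, and then so is $\hat P$.

Condition \eqref{foc} has the form $\mathcal M_1\alpha=\phi$, with $\phi$ square integrable and linear in $\cD$. By Step 6 it has exactly one solution. The process $R_i=\alpha_i-\Theta_i\check X-\hat\Theta_i\bar X$ is linear in $\cD$. Proposition \ref{estimate} gives the bound on $\alpha$, and shows that $R_i=0$ when $\cD'=0$.
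\end{proof}

\section{Some extensions}\label{secext}

\subsection{The case of convex costs}

Linearizing a nonlinear game produces coefficients that are merely measurable, which is the situation covered by \eqref{cordes}. Consider, without mean-field terms, square-integrable $\F^0$-progressive controls $\alpha_i=(u_i,v_i)\in\R^2$ and
\begin{align*}
dX&=\Big(\beta+AX+\sum_i(b_iu_i+\kappa v_i)\Big)dt+\Big(\gamma^0+CX+\sum_iv_i\Big)dW^0,\qquad X_0\in\R,\\
J^i&=\E\Big[\int_0^T\big(f_i(t,X)+\psi_i(t,u_i)+\varphi_i(t,v_i)\big)dt+F_i(X_T)\Big].
\end{align*}
All coefficients and running costs are $\F^0$-progressive, and $F_i$ is $\cF_T^0$-measurable. The processes $A,C,b_i,\kappa$ are bounded, and $\beta,\gamma^0$ are square integrable. The costs are $C^2$ in the space variable. At $0$ their values are integrable and their first derivatives are square integrable.

\begin{theorem}
Suppose that $0\le f_i'',F_i''\le c$ and $1/c\le\psi_i'',\varphi_i''\le c$. Suppose that there are $w$ and $\varepsilon_0$ as in {\bf (H4)} b) such that \eqref{cordes} holds with $m=n$ and $a_i=1/\varphi_i''(t,v_i)$, for every $v\in\R^n$. Then the game has exactly one open-loop Nash equilibrium.
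\end{theorem}

\begin{proof}
Multiply $f_i$ and $F_i$ by $\lambda\in[0,1]$, and let $\mathcal N_\lambda(\alpha)=(\nabla_{\alpha_i}J^i)_i$. Then $\mathcal N_\lambda=\mathcal N_0+\lambda\mathcal T$, where $\mathcal T$ is Lipschitz and $\mathcal N_0(\alpha)=(\psi_i'(u_i),\varphi_i'(v_i))_i$ is bijective.

Given $\alpha$ and $\alpha'$, we have $\mathcal N_\lambda(\alpha)-\mathcal N_\lambda(\alpha')=\mathcal M(\alpha-\alpha')$, where $\mathcal M$ is the operator of Step 6 for an LQ game. In this game $B_i=(b_i,\kappa)$, $D_i=(0,1)$, $I_i=0$ and $\sigma=0$, and the coefficients with a hat equal the plain ones. The weights $Q_i,G_i$ and the diagonal matrix $N_i$ are made of the difference quotients of $\lambda f_i',\lambda F_i',\psi_i',\varphi_i'$ between the two trajectories, with second derivatives where the arguments agree.

This game satisfies {\bf (H1)}--{\bf (H3)}. By the mean value theorem it also satisfies \eqref{cordes}. Remark \ref{const} gives
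\[
\|\alpha-\alpha'\|\le c\,\|\mathcal N_\lambda(\alpha)-\mathcal N_\lambda(\alpha')\|,
\]
with $c$ independent of $\alpha,\alpha',\lambda$. The contraction argument of Step 6 shows that $\mathcal N_1$ is bijective. By convexity, its zero is the only equilibrium.
\end{proof}

\subsection{The case of several common noises}

Let $W^0$ have finitely many independent components $W^{0,\ell}$. Each enters \eqref{state} with its own coefficients $\gamma^{0,\ell},C^\ell,D_i^\ell,\hat C^\ell,\hat D_i^\ell$, and the products of volatility terms in \eqref{ric} are summed over $\ell$. Put $a_i^\ell=\langle D_i^\ell,D_i^\ell\rangle_i$, and replace {\bf (H3)} by
\[
\langle D_i^\ell,D_i^{\ell'}\rangle_i=0\quad(\ell\ne\ell'),\qquad\langle B_i,D_i^\ell\rangle_i=\kappa^\ell a_i^\ell\quad\text{with $\kappa^\ell$ bounded},
\]
and likewise with hats. Then Theorem \ref{main}(1) remains true. Part (2) remains true if all the vectors $a^\ell$ satisfy {\bf (H4)} b) with the same $w$, and likewise with hats.

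Indeed, Step 1 now gives one constraint $\cL^\ell(y,z^\ell)=0$ and one diagonal matrix $\bC^\ell$ for each noise. In $\bA$, the terms $\kappa k_0$ and $\kappa D_i$ become $\sum_\ell\kappa^\ell k_0^\ell$ and $\sum_\ell\kappa^\ell D_i^\ell$. Equation \eqref{dual} has one process $v^\ell$ for each constraint. The second-order terms in Lemma \ref{prod}, in Proposition \ref{moments} and in \eqref{energy} are sums over $\ell$. Each summand is estimated as before, with its own $\nu'$ or $\omega$. The functions $\Pi$ and $H$ are the same for all $\ell$, so nothing else changes.

\section{Examples}\label{secex}

The first two examples concern the game
\begin{equation}\label{toy}
dX=\sum_i\alpha_i\,dW^0,\quad X_0=1,\qquad J^i=\E\Big[\int_0^T\frac{\alpha_i^2}{a_i(t)}\,dt+G_iX_T^2\Big],
\end{equation}
with arbitrary $T>0$ and deterministic $a_i$. Here $\bA=\bC=0$ and $k_j=0$. So \eqref{lin} asks for a local martingale with $a\cdot z=0$ whose terminal value is parallel to $g$.

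Fix $K>1$ and let $t_k=T(1-2^{-k})$. The interval $[t_k,t_{k+1})$ has \emph{type} $j$, where $j\in\{0,\dots,n\}$ and $j\equiv k$ modulo $n+1$. On it we take $a=(1,a_1,\dots,a_n)$ proportional to
\[
a^{(j)}=\one+(K-1)e_j .
\]
Thus each $a_i$ takes only the values $1/K$, $1$ and $K$.

A \emph{toss} on such an interval is an event of prescribed probability, determined by the increment of $W^0$ over the interval. Suppose that a martingale takes at time $t_{k+1}$ one of two values known at time $t_k$, according to a toss. On the interval it then stays on the segment joining these values, so its volatility is parallel to their difference.

\subsection{A game without equilibrium}

\begin{theorem}\label{none}
Consider the game \eqref{toy}, and let $p_K=(1+\frac1n)\frac K{K-1}$.
\begin{enumerate}
\item[(i)] For each $p>p_K$ there are weights $G_i$, taking finitely many positive values, such that $\E\Phi_T^p=\infty$ for every bounded solution of the Riccati system.
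\item[(ii)] Let $n\ge2$. If $K<\frac{2n}{n-1}$, the game has exactly one Nash equilibrium for all bounded $\cF_T^0$-measurable $G_i\ge0$. If $K>\frac{2n}{n-1}$, there are weights $G_i$, taking finitely many positive values, and $\varepsilon>0$ such that at every admissible profile some player can lower her cost by at least $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p>p_K$ and let $q$ be its conjugate exponent, so that $q<(n+1)K/(K+n)$. We construct $g$ and an $L^q$-bounded martingale $M$ such that
\begin{equation}\label{obstruction}
M_0=e_0,\qquad dM=v\,a\,dW^0,\qquad g\cdot M_T=0 .
\end{equation}
For small $\delta,s>0$, put
\[
g^{(j)}=e_j+\delta\one,\qquad E_j=\frac{a^{(j)}(g^{(j)})^\intercal}{a^{(j)}\cdot g^{(j)}} .
\]
On each interval make a toss that says ``stop'' with probability $s/(1+s)$. A first stop occurs almost surely. If it occurs on an interval of type $j$, let $g$ be the multiple of $g^{(j)}$ with $g_0=1$.

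Suppose that $M$ has not stopped and equals $x$ at the start of an interval of type $j$. If the toss says stop, $M$ moves to $x-E_jx$, which is orthogonal to $g^{(j)}$, and stays there. Otherwise it moves to $x+sE_jx$. The mean of this move is zero, and the two outcomes differ by a multiple of $a^{(j)}$.

The matrix $\sum_jE_j$ is nonnegative, and all its column sums equal
\[
\lambda_\delta=\frac{(K+n)(1+(n+1)\delta)}{K+\delta(K+n)} .
\]
Fix $\delta$ so small that $q\lambda_\delta<n+1$. A cycle of $n+1$ intervals without a stop has probability $(1+s)^{-(n+1)}$, and it multiplies the $\ell^1$ norm of $M$ by at most $1+s\lambda_\delta+O(s^2)$. For small $s$,
\[
\big(1+s\lambda_\delta+O(s^2)\big)^q(1+s)^{-(n+1)}<1 .
\]
Summing over the cycles gives $\E\sup_t|M_t|^q<\infty$. This proves \eqref{obstruction}.

(i) A positive solution $y$ is a uniformly integrable martingale, by \eqref{rh}. Suppose that $\Phi_T\in L^p$. Then $\sup_t|y_t\cdot M_t|$ is integrable, by the inequalities of Doob and H\"older. Since $a\cdot z=0$, the process $y\cdot M$ is a martingale. It starts at $1$ and ends at $0$, which is impossible.

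(ii) For $w_i=1$, inequality \eqref{cordes} with $m=n$ reads
\begin{equation}\label{quot}
\frac{(K+n)^2}{K^2+n}\ge n+\varepsilon_0 .
\end{equation}
It holds for some $\varepsilon_0>0$ exactly when $K<\frac{2n}{n-1}$, and then Theorem \ref{main} applies.

If $K>\frac{2n}{n-1}$, then $p_K<2$, so we may take $p=q=2$. Then $v$ is square integrable. Let $\alpha$ be any admissible profile, and set $Y^0=X$ and $Y_t^i=\E[G_iX_T|\cF_t]$. Put $\phi_i=\frac12\nabla_{\alpha_i}J^i=\alpha_i/a_i+Z^i$. Then $a\cdot Z=\sum_ia_i\phi_i$, and
\[
0=\E[Y_T\cdot M_T]=1+\E\int_0^Tv\sum_ia_i\phi_i\,dt .
\]
Hence $\max_i\|\phi_i\|$ is bounded below by a positive constant independent of $\alpha$. Each $J^i$ is quadratic with bounded Hessian. So a gradient step lowers the cost of the corresponding player by a fixed amount.
\end{proof}

As $K\to\infty$, $p_K$ decreases to $1+1/n$. The exponent $1+1/m$ in Theorem \ref{main}(1) therefore cannot be replaced by a larger one that depends only on $m$. The left-hand side of \eqref{quot} equals $n$ at $K=\frac{2n}{n-1}$. So for $m\ge2$ the number $m$ in \eqref{cordes} cannot be replaced by any smaller one. We do not decide the borderline case, and we do not claim that {\bf (H4)} is necessary for an individual game.

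\subsection{A game with a continuum of equilibria}

\begin{theorem}\label{many}
Let $n=2$ and let $K$ be large enough. There are weights $G_1,G_2$, taking finitely many positive values, for which the Riccati system of \eqref{toy} has a continuum of bounded solutions and the game has a continuum of Nash equilibria with bounded state.
\end{theorem}

\begin{proof}
We build a self-similar sequence of tosses that carries two different positive solutions. Put $\delta=1/(K-1)$ and $u_j=e_j+\delta\one$, so that $u_j$ is parallel to $a^{(j)}$. A move on an interval of type $j$ respects the constraint $a\cdot z=0$ if its two outcomes have the same scalar product with $u_j$.

\emph{Two kinds of moves.} For $j\ne l$ and $b>0$, let
\[
T_{jl}(b)\,x=\frac{x+b\,(u_j\cdot x)\,u_l}{1+b\,u_j\cdot u_l}
=\varrho\,x+(1-\varrho)\,\frac{u_j\cdot x}{u_j\cdot u_l}\,u_l,\qquad\varrho=\frac1{1+b\,u_j\cdot u_l}.
\]
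On an interval of type $j$, a martingale located at $T_{jl}(b)x$ can thus go to $x$ with probability $\varrho$, and otherwise stop at a multiple of $u_l$. The probability $\varrho$ does not depend on $x$.

Next let $S_+x=(x^1,x^0,x^2)$ and $S_-x=(x^0,x^2,x^1)$. For $x$ with positive components, set
\[
\Psi(x)=\frac12\,\frac{S_+x}{u_0\cdot S_+x}+\frac12\,\frac{S_-x}{u_0\cdot S_-x}.
\]
On an interval of type $0$, a fair toss leads from $\Psi(x)$ to one of the two vectors $S_\pm x/(u_0\cdot S_\pm x)$.

\emph{Two invariant rays.} Let $R=T_{02}(\frac13)\,T_{21}(\Lambda)\,T_{10}(\Lambda)$, with $\Lambda$ large. For $\delta=0$,
\[
\Lambda^{-1}Rx=\big(x^1,\ x^2,\ \tfrac13x^1\big)+\Lambda^{-1}\big(x^0,\ x^1,\ x^2+\tfrac13x^0\big).
\]
Parametrize positive rays by $x=(s,1,s')$. For $\delta=0$ we have $\Psi(x)=\frac12(2,\ s+s'/s,\ s'+1/s)$. If also $1/\Lambda=0$, the map $\Lambda^{-1}R\Psi$ acts on rays by
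\[
(s,s')\longmapsto\big(F,\tfrac13F\big),\qquad F(s,s')=\frac{s^2+s'}{1+ss'} .
\]
One computes
\[
F\big(s,\tfrac s3\big)-s=-\frac{s(s-1)(s-2)}{3+s^2}.
\]
Hence $(1,\frac13)$ and $(2,\frac23)$ are fixed points. At each of them the Jacobian has eigenvalues $0$ and $\frac d{ds}F(s,\frac s3)\ne1$.

By the implicit function theorem, both fixed points persist and remain nondegenerate for $\delta=0$ and large finite $\Lambda$. Each gives a positive vector $x$ with
\begin{equation}\label{ray}
x=R\big(\vartheta\,\Psi(x)\big),\qquad\vartheta>0 ,
\end{equation}
where $\vartheta=O(1/\Lambda)$. Fix $\Lambda$ so large that $c_\pm:=\vartheta/(u_0\cdot S_\pm x)<1$ for both. A second application of the implicit function theorem shows that, for all small $\delta>0$, there are still two non-proportional positive vectors satisfying \eqref{ray} with $c_\pm<1$.

\emph{The martingales.} Start from either vector $x$. Use the three factors of $R$, from left to right, on intervals of types $0$, $2$ and $1$. If no stop has occurred, the martingale is now at $\vartheta\Psi(x)$. A fair toss on an interval of type $0$ then takes it to $c_+S_+x$ or $c_-S_-x$. Between moves it stays constant and waits for the next interval of the required type. Call this sequence of moves a block.

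Permutations of the coordinates permute the $u_j$. From a position $c'Sx$, with $S$ a permutation and $c'>0$, we can therefore run the block with all indices permuted by $S$. It ends with a stop or at $c'c_\pm SS_\pm x$. We repeat this until a stop occurs, which happens almost surely.

The schedule of the tosses, their probabilities and the final direction $u_l$ do not depend on which of the two vectors $x$ was used. Let $g$ be the multiple of this final direction with $g_0=1$. Since $c_\pm<1$, both processes are bounded martingales with positive components. They satisfy $a\cdot z=0$ and end parallel to $g$. After division by $x^0$ they are two positive solutions of \eqref{lin} with different initial values.

Their convex combinations $y$ are positive solutions too, and give Riccati solutions with distinct values of $P_0$. We may take $\hat P=P$. For each such $y$, the controls $\alpha_i=-a_iz^i$ are square integrable, generate the state $y^0$, and satisfy \eqref{foc}. These equilibria are distinct, because $\E[G_iX_T]=y_0^i$.
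\end{proof}

\begin{remark}
{\rm With $n+1$ common noises, both constructions work with constant control costs. Let each player control the exposure to $W^{0,j}$ at the cost prescribed above for type $j$, and make the tosses of type $j$ with $W^{0,j}$. Only the terminal weights are then non-constant.}
\end{remark}

\subsection{The structural restrictions}

In the next game all assumptions hold except {\bf (H3)}, which would require $\kappa_1=\kappa_2$.

\begin{prop}
Let $\kappa_1>\kappa_2$ be constants, and let
\[
dX=\sum_{i=1}^2\alpha_i(\kappa_idt+dW^0),\quad X_0=1,\qquad J^i=\E\Big[\int_0^T\alpha_i^2dt+G_iX_T^2\Big].
\]
For every small $T$ there are bounded $G_1,G_2\ge0$ for which there is neither a Nash equilibrium nor a bounded solution of the Riccati system.
\end{prop}

\begin{proof}
Let $\Omega_1=\{W^0_T<0\}$, $\Omega_2=\{W^0_T>0\}$ and $G_i=\frac\vartheta{1-\vartheta}1_{\Omega_i}$, with $\vartheta\in(0,1)$. Suppose that there is an equilibrium. After conditioning on $\cF^0_T$ we may assume that it is $\F^0$-adapted. Then $\alpha_i=-\kappa_iY^i-Z^i$. The sum $S=X+Y^1+Y^2$ satisfies
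\begin{equation}\label{sum}
dS=-\sum_i\kappa_i\big((\kappa_iY^i+Z^i)dt+Y^idW^0\big),\qquad Y^i_t=\vartheta\,\E_t[1_{\Omega_i}S_T].
\end{equation}
Hence $S_T=S_0+\vartheta\mathcal KS_T$, where the operator $\mathcal K$ on $L^2(\cF^0_T)$ does not depend on $\vartheta$ and has norm $O(\sqrt T)$. For small $T$ it follows that
\[
1=X_0=S_0-\vartheta\,\E S_T=S_0\,\chi(\vartheta),\qquad\chi(\vartheta)=1-\vartheta\,\E\big[(\mathrm{Id}-\vartheta\mathcal K)^{-1}1\big].
\]
The function $\chi$ is continuous on $[0,1]$, $\chi(0)=1$, and
\[
\chi(1)=-\E[\mathcal K1]+O(T)=\sum_i\kappa_i\E[W^0_T1_{\Omega_i}]+O(T)=-(\kappa_1-\kappa_2)\sqrt{\frac T{2\pi}}+O(T)<0 .
\]
Choosing $\vartheta$ to be a zero of $\chi$ rules out an equilibrium.

A bounded Riccati solution would give $X=\Phi$ and nonnegative local martingales $Y^i=P^i\Phi\le S$ that satisfy the first equation of \eqref{sum}. For a localizing time $\tau$ we have $\E\int_0^{t\wedge\tau}\sum_i(Z^i)^2ds\le\E S^2_{t\wedge\tau}$. It\^o's formula for $S^2$, Young's inequality and Gronwall's lemma then bound $\E S_{t\wedge\tau}^2$ uniformly in $\tau$. So the controls $-\kappa_iY^i-Z^i$ would be square integrable and would form an equilibrium.
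\end{proof}

Three elementary games, with $T=1$ and deterministic $X_0$, explain the form of \eqref{state}--\eqref{cost}.

\emph{A vector state.} Let $dX^i=\alpha_idt$ for $i=1,2$, and
\[
J^1=\E\Big[\int_0^1\alpha_1^2dt+(X_1^1+2X_1^2)^2\Big],\qquad J^2=\E\Big[\int_0^1\alpha_2^2dt+(2X_1^1+X_1^2)^2\Big].
\]
Taking expectations in the first-order conditions gives $X_0^1=2\,\E[X_1^1+X_1^2]=X_0^2$. There is no equilibrium if $X_0^1\ne X_0^2$. This is the classical obstruction, see \cite{Eis}.

\emph{A controlled idiosyncratic volatility.} Let $dX=(4\bar\alpha_1+\bar\alpha_2)dt+(\bar\alpha_1+\bar\alpha_2)dW$, and
\[
J^1=\E\Big[\int_0^1\alpha_1^2dt+\check X_1^2\Big],\qquad J^2=\E\Big[\int_0^1\alpha_2^2dt+\bar X_1^2\Big].
\]
The first-order conditions are $\alpha_1=-\bar\alpha_2/2$ and $\alpha_{2,t}=-\E_tX_1$. They give $\E X_1=X_0+\E X_1$, so there is no equilibrium if $X_0\ne0$. Here the variance acts as a second state variable.

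\emph{Costs that couple the controls.} The costs $J^1=\E\int_0^1(\alpha_1-\alpha_2)^2dt$ and $J^2=\E\int_0^1(\alpha_2-\alpha_1-1)^2dt$ admit no equilibrium, whatever the state equation.

\end{document}
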